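# A short proof of robust stability for MPC of incrementally stable systems with a relaxed initial state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhler and Zeilinger showed that model predictive control (MPC) is input-to-state stable (ISS) under unbounded additive disturbances when its initial state constraint is replaced by a penalty. Their result assumes standard terminal conditions and a penalty that is an incremental ISS Lyapunov function of the open-loop system. We give a short proof that invokes neither the stability theory of nominal MPC nor an ISS Lyapunov theorem. Two candidate solutions supply all required properties of the optimal cost. A case distinction, with a threshold adapted to the time of interest, then gives the ISS estimate in closed form. The proof needs no compactness of the input set or of the feasible set. For a quadratically bounded penalty, summing one inequality also recovers the original bounds on constraint violation (given a bounded nominal cost) and on performance (given a quadratic stage cost and a feasible initial state).

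## 1 Introduction

A large disturbance can push the state to a point where the optimization problem of an MPC scheme has no solution. Köhler and Zeilinger [1] avoid this by letting the optimizer choose the initial state of the prediction and charging for its distance from the measurement. Their main result [1, Thm. 1] concerns open-loop systems with a known incremental ISS Lyapunov function, which serves as the penalty. It states that the closed loop is globally ISS and that the optimal cost is a continuous ISS Lyapunov function. This note gives an elementary proof of that theorem.

*Related work:* The only earlier proof we know of is the one in [1], which has four layers:

1. The Lyapunov properties of the nominal value function are imported from [2].
2. The relaxed problem is rewritten as a projection onto the nominal feasible set.
3. An upper bound, a lower bound, a decrease condition and continuity are verified separately.
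4. ISS is concluded from the Lyapunov theorem of Jiang and Wang [3, Lemma 3.5].

The theorem in the last layer is proved by constructing an invariant sublevel set, adjusting the decay function to make it monotone, and applying a comparison lemma. It is stated for continuous dynamics, whereas an MPC feedback may be discontinuous. Discontinuous dynamics are treated in [4] and in [5, Thm. 4.1], the latter along the same lines as [3].

Several ingredients below come from this literature. The two candidate solutions, the inequality (8) and the functions in (5) appear in [1], and shifting the previous solution is the classical MPC argument [2,6]. Nonnegativity of a Lyapunov function is used to bound its decay rate in [5, Rk. 3.7]. Treating large and small states separately is customary in ISS proofs [3,5], and the resulting $1/k$ estimate is familiar from descent methods in optimization [7].

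*Contribution:* The proof is simplified in three ways:

- It works directly with the relaxed problem, so the first two layers are not needed.
- The lower bound on the optimal cost is read off from the decrease condition.
- The last layer is replaced by a few lines. The final time $k$ is fixed first, and the threshold between large and small states is chosen depending on $k$. The decrease above the threshold is then a constant, so there is no nonlinear recursion to analyse.

The assumptions are weaker than those of [1], and the ISS estimate is explicit.

*Outline:* Section 2 lists the assumptions and Section 3 recalls the controller. Section 4 proves the main theorem and derives the other two closed-loop guarantees of [1, Sec. 4]. Section 5 concludes.

*Notation:* The integers in $[i,j]$ form the set $\mathbb I_{[i,j]}$. We write $\|x\|$ for the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $\|x\|_{\mathcal A}=\inf_{z\in\mathcal A}\|x-z\|$. The largest eigenvalue of $Q$ is $\sigma_{\max}(Q)$. The class $\mathcal K_\infty$ consists of the increasing bijections of $\mathbb R_{\ge0}$. It is closed under sums, minima, composition and inversion. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. A maximum over the empty set is zero.

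## 2 Problem setup

The plant is

$$x(k+1)=f(x(k),u(k))+w(k),\qquad x(0)=x_0, \tag{1}$$

where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb U\subseteq\mathbb R^m$, and $w(k)\in\mathbb R^n$ is arbitrary. The design data are a state constraint set $\mathbb X$, a terminal set $\mathbb X_{\rm f}\subseteq\mathbb X$, a stage cost $\ell\ge0$, a terminal penalty $V_{\rm f}\ge0$ and a horizon $N\ge1$.

**Assumption 1** (Regularity). The functions $f,\ell,V_{\rm f}$ are continuous and vanish at the origin. The sets $\mathbb U,\mathbb X,\mathbb X_{\rm f}$ are closed and contain the origin. For some $\alpha_\ell\in\mathcal K_\infty$, we have $\ell(x,u)\ge\alpha_\ell(\|x\|+\|u\|)$ on $\mathbb R^n\times\mathbb U$.

**Assumption 2** (Terminal conditions). There is a map $k_{\rm f}:\mathbb X_{\rm f}\to\mathbb U$ such that every $x\in\mathbb X_{\rm f}$ satisfies

$$f(x,k_{\rm f}(x))\in\mathbb X_{\rm f},\qquad V_{\rm f}(f(x,k_{\rm f}(x)))\le V_{\rm f}(x)-\ell(x,k_{\rm f}(x)).$$

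**Definition 1** (ISS [3]). A closed-loop system is ISS if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, all its trajectories satisfy

$$\|x(k)\|\le\beta(\|x_0\|,k)+\gamma\Big(\max_{j\in\mathbb I_{[0,k-1]}}\|w(j)\|\Big),\qquad k\ge0.$$

*Plans:* A *plan* is a pair $p=(\bar x,\mathbf u)\in\mathbb R^n\times\mathbb U^N$. Its predicted states are $\bar x_0=\bar x$ and $\bar x_{j+1}=f(\bar x_j,\mathbf u_j)$, and its cost is

$$\mathcal J_N(p)=\sum_{j=0}^{N-1}\ell(\bar x_j,\mathbf u_j)+V_{\rm f}(\bar x_N).$$

A plan is *feasible* if $\bar x_0,\dots,\bar x_{N-1}\in\mathbb X$ and $\bar x_N\in\mathbb X_{\rm f}$. The feasible plans form a set $\mathcal P$, which is closed by Assumption 1. The set $\mathbb X_N\subseteq\mathbb X$ of their initial states is the feasible set of nominal MPC.

## 3 Relaxed formulation

Given a weight $\lambda>0$ and the measured state $x$, the controller of [1] solves

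$$V_{\rm slack}(x)=\min_{p=(\bar x,\mathbf u)\in\mathcal P}F(x,p),\qquad F(x,p):=\mathcal J_N(p)+\lambda V_\delta(x,\bar x). \tag{2}$$

The measurement enters only the objective, not the set $\mathcal P$. The first input of a minimizer is applied, with ties broken arbitrarily. Calling this input $\pi(x)$, the closed loop is

$$x(k+1)=f(x(k),\pi(x(k)))+w(k). \tag{3}$$

**Assumption 3** (Incremental ISS of the open loop). The penalty $V_\delta:\mathbb R^n\times\mathbb R^n\to\mathbb R_{\ge0}$ is continuous. For some $\alpha_{\delta,1},\dots,\alpha_{\delta,4}\in\mathcal K_\infty$, all $x,z,w\in\mathbb R^n$ and all $u\in\mathbb U$,

$$\alpha_{\delta,1}(\|x-z\|)\le V_\delta(x,z)\le\alpha_{\delta,2}(\|x-z\|), \tag{4a}$$

$$V_\delta(f(x,u)+w,f(z,u))\le V_\delta(x,z)-\alpha_{\delta,3}(\|x-z\|)+\alpha_{\delta,4}(\|w\|). \tag{4b}$$

**Remark 1** (Relation to the original assumptions). Assumptions 1–3 follow from the setting and Assumptions 1–3 of [1]. There it is further required that $\mathbb U$ and $\mathbb X_N$ are compact, that the origin is interior to $\mathbb U$, $\mathbb X$ and $\mathbb X_{\rm f}$, and that $V_{\rm f}$ has a $\mathcal K_\infty$ upper bound on $\mathbb X_{\rm f}$. Of these conditions we keep only that the sets are closed and contain the origin, and that $V_{\rm f}(0)=0$.

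## 4 Closed-loop analysis: ISS, constraint violation, and performance

Theorem 1 is the main result. Theorems 2 and 3 follow by summing an inequality from its proof.

### 4.1 Input-to-state stability

Define the $\mathcal K_\infty$ functions

$$a(r)=\min\{\alpha_\ell(r/2),\lambda\alpha_{\delta,3}(r/2)\},\qquad b=\lambda\alpha_{\delta,2},\qquad \sigma=\lambda\alpha_{\delta,4}, \tag{5}$$

and $\varphi=a^{-1}\circ(a+b)\circ a^{-1}$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\lambda>0$. Then (2) has a minimizer for every $x\in\mathbb R^n$, and $V_{\rm slack}$ is a continuous ISS Lyapunov function: for all $x,w\in\mathbb R^n$,*

$$a(\|x\|)\le V_{\rm slack}(x)\le b(\|x\|), \tag{6}$$

$$V_{\rm slack}(f(x,\pi(x))+w)\le V_{\rm slack}(x)-a(\|x\|)+\sigma(\|w\|). \tag{7}$$

*The closed loop (3) is ISS with*

$$\beta(r,k)=\varphi\Big(\frac{2b(r)}{k+1}\Big),\qquad \gamma(r)=\varphi(2\sigma(r)).$$

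**Proof.** We write $V$ for $V_{\rm slack}$.

**Part I (the zero plan):** The plan $p=0$ is feasible and has $\mathcal J_N(0)=0$. Hence $F(x,0)\le b(\|x\|)$ by (4a), which gives the upper bound in (6).

For $R>0$, let $\mathcal P_R=\{p\in\mathcal P:\mathcal J_N(p)\le b(R)\}$. This set contains $0$ and is closed. It is also bounded, because $\alpha_\ell(\|\bar x_j\|+\|\mathbf u_j\|)\le\mathcal J_N(p)$ for $j<N$. If $\|x\|\le R$, every feasible plan outside $\mathcal P_R$ is worse than the zero plan. On this ball, (2) therefore minimizes the continuous function $F$ over the fixed compact set $\mathcal P_R$. So the minimum is attained, and

$$|V(x)-V(y)|\le\max_{p\in\mathcal P_R}|F(x,p)-F(y,p)|\qquad\text{for }\|x\|,\|y\|\le R.$$

Since $F$ is uniformly continuous on compact sets and $R$ is arbitrary, $V$ is continuous.

**Part II (the shifted plan):** Let $p=(\bar x,\mathbf u)$ be the minimizer selected at $x$. Put $u=\mathbf u_0$ and $x^+=f(x,u)+w$. By Assumption 2 and $\mathbb X_{\rm f}\subseteq\mathbb X$, the plan

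$$p^+=\big(f(\bar x,u),\,(\mathbf u_1,\dots,\mathbf u_{N-1},k_{\rm f}(\bar x_N))\big)$$

is feasible and satisfies $\mathcal J_N(p^+)\le\mathcal J_N(p)-\ell(\bar x,u)$. Add $\lambda$ times (4b) with $z=\bar x$. Since $V(x^+)\le F(x^+,p^+)$ and $V(x)=F(x,p)$, this yields

$$V(x^+)\le V(x)-\ell(\bar x,u)-\lambda\alpha_{\delta,3}(\|x-\bar x\|)+\sigma(\|w\|). \tag{8}$$

One of $\|\bar x\|$ and $\|x-\bar x\|$ is at least $\|x\|/2$, so (7) follows. Taking $w=0$ in (7) and using $V\ge0$ gives the lower bound in (6).

**Part III (the threshold):** Fix a trajectory and a time $k\ge0$. Let $v_j=V(x(j))$ and

$$s=\sigma\Big(\max_{j\in\mathbb I_{[0,k-1]}}\|w(j)\|\Big),\qquad \varepsilon=\frac{b(\|x_0\|)}{k+1},\qquad r=a^{-1}(s+\varepsilon).$$

Consider a time $j<k$. If $\|x(j)\|\ge r$, then (7) gives $v_{j+1}\le v_j-\varepsilon$. Otherwise, (7) and (6) give $v_{j+1}\le b(r)+s$. In both cases

$$v_{j+1}\le\max\{v_j-\varepsilon,\ b(r)+s\}.$$

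Iterating, and using $v_0\le(k+1)\varepsilon$, we obtain

$$a(\|x(k)\|)\le v_k\le\max\{v_0-k\varepsilon,\ b(r)+s\}\le\varepsilon+s+b(r)=(a+b)(r).$$

Therefore $\|x(k)\|\le\varphi(\varepsilon+s)\le\varphi(2\varepsilon)+\varphi(2s)$. This is the estimate of Definition 1 with the stated $\beta$ and $\gamma$. They belong to $\mathcal{KL}$ and $\mathcal K_\infty$ because $\varphi,b,\sigma\in\mathcal K_\infty$. $\square$

By Remark 1, this contains [1, Thm. 1] in full. Part III uses only (6) and (7), so discontinuities of $\pi$ play no role.

### 4.2 Constraint violation

For $z\in\mathbb X_N$, let $V_{\rm nom}(z)$ be the infimum of $\mathcal J_N$ over the feasible plans that start at $z$. Restricting (2) to these plans shows that

$$V_{\rm slack}(x_0)\le V_{\rm nom}(z)+\lambda V_\delta(x_0,z),\qquad z\in\mathbb X_N. \tag{9}$$

Let $\bar x(k)\in\mathbb X$ be the initial state of the plan selected at time $k$, and let $u(k)=\pi(x(k))$. Summing (8) and using $V_{\rm slack}\ge0$ gives, for every $T\ge0$,

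$$\sum_{k=0}^{T-1}\Big[\ell(\bar x(k),u(k))+\lambda\alpha_{\delta,3}(\|x(k)-\bar x(k)\|)\Big]\le V_{\rm slack}(x_0)+\lambda\sum_{k=0}^{T-1}\alpha_{\delta,4}(\|w(k)\|). \tag{10}$$

**Assumption 4** (Quadratic bounds). For $i=1,\dots,4$, we have $\alpha_{\delta,i}(r)=c_{\delta,i}r^2$ with $c_{\delta,i}>0$.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $\bar V:=\sup_{\mathbb X_N}V_{\rm nom}$ is finite, as it is when $\mathbb X_N$ and $\mathbb U$ are compact. For every $\lambda>0$ and $T\ge0$, all trajectories of (3) satisfy*

$$c_{\delta,3}\sum_{k=0}^{T-1}\|x(k)\|_{\mathbb X}^2\le c_{\delta,2}\|x_0\|_{\mathbb X_N}^2+\frac{\bar V}{\lambda}+c_{\delta,4}\sum_{k=0}^{T-1}\|w(k)\|^2.$$

**Proof.** Taking the infimum over $z$ in (9) gives $V_{\rm slack}(x_0)\le\bar V+\lambda c_{\delta,2}\|x_0\|^2_{\mathbb X_N}$. Insert this in (10), drop $\ell\ge0$, use $\|x(k)\|_{\mathbb X}\le\|x(k)-\bar x(k)\|$, and divide by $\lambda$. $\square$

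This recovers [1, Thm. 2] without quadratic assumptions on $\ell$ or $V_{\rm f}$. The bound in [1] has $(1-\tilde\rho)c_{\delta,1}$ in place of $c_{\delta,3}$, where $1-\tilde\rho\le c_{\delta,3}/c_{\delta,2}$. Since $c_{\delta,1}\le c_{\delta,2}$, the present bound is at least as tight.

### 4.3 Performance

The last step is the same as in [1, Thm. 3] and is included for completeness.

**Theorem 3.** *Suppose Assumptions 1–4 hold and $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R$ positive definite. Let $\lambda>0$ and $\epsilon_\lambda=\sigma_{\max}(Q)/(\lambda c_{\delta,3})$. For every $T\ge0$, all trajectories of (3) with $x_0\in\mathbb X_N$ satisfy*

$$\frac1{1+\epsilon_\lambda}\sum_{k=0}^{T-1}\ell(x(k),u(k))\le V_{\rm nom}(x_0)+\lambda c_{\delta,4}\sum_{k=0}^{T-1}\|w(k)\|^2.$$

**Proof.** Young's inequality gives

$$\frac{\ell(x,u)}{1+\epsilon_\lambda}\le\ell(\bar x,u)+\frac{\|x-\bar x\|_Q^2}{\epsilon_\lambda}\le\ell(\bar x,u)+\lambda c_{\delta,3}\|x-\bar x\|^2.$$

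Sum along the trajectory, apply (10), and use (9) with $z=x_0$. $\square$

**Remark 2** (Convergence rates). The function $\beta$ in Theorem 1 is not meant to be sharp. If $a(r)=c_ar^2$ and $b(r)=c_br^2$, then (6) and (7) give $v_{j+1}\le(1-c_a/c_b)v_j+\sigma(\|w(j)\|)$, so the decay is exponential. The functions in (5) depend on $\lambda$, as they do in the proof of [1, Thm. 1]. Under quadratic assumptions, [1] also derives a contraction factor independent of $\lambda$ as a step towards its Theorem 2. That step is not needed here, and we do not reprove it.

## 5 Conclusion

Under the usual terminal conditions, and with an incremental ISS Lyapunov function as the penalty, robust stability of the MPC scheme of [1] follows from three observations. The zero plan bounds the optimal cost and confines the minimization to a compact set. The shifted plan gives the decrease condition, and with it the lower bound. A threshold adapted to the final time turns these inequalities into an explicit ISS estimate. Under the additional hypotheses of Theorems 2 and 3, summing the decrease condition yields the bounds on constraint violation and performance.
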